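# A SHORT PROOF OF THE FINITE CONVERGENCE OF A NARROW BAND METHOD FOR DISCRETE MULTI-LABEL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Baeza, Caselles, Gargallo and Papadakis for their narrow band method. The method minimizes a discrete total variation on a finite grid by alternating a proximal step, in a band determined by the current iterate, with a thresholding. The theorem says that it stops after finitely many steps at a binary function which minimizes the energy in its own band. Our proof consists of one chain of three inequalities, written at an iterate of least energy among those that occur infinitely often. It only requires the thresholding errors to tend to zero, instead of being summable.

**Key words.** narrow band method, discrete total variation, proximal point algorithm, multi-label problems.

**AMS subject classifications.** 65K10, 68U10, 90C25

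## 1. Introduction.

The aim of this note is to simplify the convergence proof of the narrow band method introduced by Baeza, Caselles, Gargallo and Papadakis in [1].

A labeling problem with ordered labels, total variation regularization and an arbitrary data term admits an exact convex relaxation, obtained by taking the subgraph of the labeling as the unknown. This goes back to Ishikawa [4] in the discrete setting and to Pock et al. [5] in the continuous one. The relaxed problem has one more dimension than the original. To reduce its cost, it was proposed in [1] to work only in a band around the graph of the current labeling. An experimental study of narrow band methods for stereo can be found in [7].

Let us describe the iteration. Given the relaxed energy $J$, an iterate $w^n$ and the convex set $C_n$ of functions allowed by its band, one computes

$$\overline w^{n+1}=\operatorname*{argmin}_{w\in C_n}\ J(w)+\frac{1}{2\Delta}\|w-w^n\|^2 .$$

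Then $\overline w^{n+1}$ is thresholded to a binary function $w^{n+1}$ with $J(w^{n+1})\le J(\overline w^{n+1})+\epsilon_{n+1}$, and $w^{n+1}$ determines the next band. The main result of [1] (Theorem 3.2 there, specialized to labeling problems in Theorem 7.4) states that, if $\sum_n\epsilon_n<\infty$, the iterates are eventually equal to a fixed binary function which minimizes $J$ in the final band.

The proof in [1], which is the only one we know, proceeds as follows. Each proximal step is written as a subdifferential inclusion. These inclusions are tested and added to obtain a global energy estimate, which, by the summability of the errors, gives $\overline w^{n+1}-w^n\to0$. The repetition of a binary iterate is then used to argue that the sequence is periodic. Finally, the subgradients are shown to vanish along an arithmetic progression of indices.

We keep from [1] the observation that there are finitely many binary functions, and we use it differently. Among the iterates that occur infinitely often, let $z$ have the least energy, and let $p$ be the result of the proximal step at $z$. At every late visit $w^n=z$ we have

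$$J(p)+\frac{1}{2\Delta}\|p-z\|^2\ \le\ J(z)\ \le\ J(w^{n+1})\ \le\ J(p)+\epsilon_{n+1}.$$

Hence $p=z$, and the algorithm has stopped. No subdifferential, summed estimate or periodicity is needed. The argument only uses $\epsilon_n\to0$, and it applies to every admissible choice of thresholds in $[0,1)$.

Let us indicate what is borrowed. The algorithm and the statement are those of [1], and the facts about proximal steps are classical [6]. When there are no errors, it is standard to obtain finite termination from strict descent on a finite set; see, for instance, [8, Proposition 4.6] for threshold dynamics on graphs. Descent arguments with a rounding at each step are also used in [3] for differences of submodular functions. Minimizing a Lyapunov function over the limit set of an orbit is a familiar device as well. Our contribution is to notice that this device absorbs the thresholding errors and gives the whole theorem. All the facts we use are proved below.

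The note is arranged as follows. Section 2 collects three elementary properties of the energy. Section 3 contains the abstract algorithm and the proof of its convergence. In Section 4 we apply the result to multi-label problems.

## 2. Elementary properties of discrete total variations.

Let $Q=[0,1]^m$, $m\ge1$, and let $\|\cdot\|$ be the Euclidean norm. We call the elements of $\{0,1\}^m$ binary. For $w\in Q$ we write $T_t(w)=\chi_{\{w>t\}}$. Observe that

$$T_t(z)=z\qquad\text{if $z$ is binary and } t\in[0,1). \tag{2.1}$$

Throughout the paper $\Delta>0$ is fixed, and $J:Q\to[0,+\infty]$ is a convex functional such that

$$J(w)=\int_0^1J(T_t(w))\,dt\qquad\forall w\in Q. \tag{2.2}$$

This includes the restriction to $Q$ of any discrete total variation in the sense of [1, 2], that is, of any convex $J:\mathbb R^m\to[0,+\infty]$, $J\not\equiv+\infty$, with $J(w)=\int_{\mathbb R}J(\chi_{\{w\ge t\}})\,dt$. Indeed, the finiteness of this integral for one $w$ forces $J(\mathbf 0)=J(\mathbf 1)=0$, and $\{w\ge t\}=\{w>t\}$ for all but finitely many $t$.

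The next lemma is standard. Its first two assertions ensure that the algorithm is well defined.

**LEMMA 2.1.** *(i) For any $w\in Q$ there is $t\in[0,1)$ such that $J(T_t(w))\le J(w)$.*

*(ii) Let $K\subseteq Q$ be closed and convex, and let $g\in K$ with $J(g)<\infty$. Then $J(w)+\frac1{2\Delta}\|w-g\|^2$ has a unique minimizer $p=P_K(g)$ in $K$, and*

$$J(p)+\frac1{2\Delta}\|p-g\|^2\le J(g). \tag{2.3}$$

*(iii) If, in (ii), $P_K(g)=g$, then $g$ minimizes $J$ in $K$.*

*Proof.* (i) The integrand in (2.2) takes finitely many values, and the least of them does not exceed its mean.

(ii) If $v^k\to v$ in $Q$ and $t$ is not a coordinate of $v$, then $T_t(v^k)=T_t(v)$ for large $k$. Thus $J$ is lower semicontinuous, by (2.2) and Fatou's lemma. A minimizer exists because $K$ is compact, and it is unique by strict convexity. Comparing it with $g$ gives (2.3).

(iii) Let $w\in K$ and $\theta\in(0,1)$. Comparing $g$ with $g+\theta(w-g)\in K$ and using the convexity of $J$, we get

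$$J(g)\le(1-\theta)J(g)+\theta J(w)+\frac{\theta^2}{2\Delta}\|w-g\|^2 .$$

Hence $J(g)\le J(w)+\frac{\theta}{2\Delta}\|w-g\|^2$, and we let $\theta\to0$. □

## 3. Convergence of the abstract narrow band method.

Assume that a rule is given which assigns to each binary iterate $z$ a closed convex set $C(z)\subseteq Q$ containing $z$. We call it the band of $z$. Let $\epsilon_n\ge0$, $n\ge1$. The algorithm starts from a closed convex set $C_0\subseteq Q$ and a point $w^0\in C_0$, not necessarily binary, with $J(w^0)<\infty$. For $n\ge0$ it sets

$$\overline w^{n+1}=P_{C_n}(w^n),\qquad w^{n+1}=T_{t_{n+1}}(\overline w^{n+1}),\qquad C_{n+1}=C(w^{n+1}), \tag{3.1}$$

where $t_{n+1}\in[0,1)$ is any threshold for which

$$J(w^{n+1})\le J(\overline w^{n+1})+\epsilon_{n+1}. \tag{3.2}$$

By Lemma 2.1 (i), (ii) and induction, each step can be performed and all iterates have finite energy.

**THEOREM 3.1.** *Let $J:Q\to[0,+\infty]$ be convex and satisfy (2.2), and assume that $\epsilon_n\to0$. For any sequence generated by (3.1)–(3.2) there is a binary vector $z$ such that*

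$$w^n=\overline w^{n+1}=z\quad\text{and}\quad C_n=C(z)\qquad\text{for all large } n .$$

*Moreover, $J(z)\le J(w)$ for all $w\in C(z)$.*

*Proof.* Call a vector recurrent if it equals $w^n$ for infinitely many $n$. Since $\{0,1\}^m$ is finite, there is $n_0\ge1$ such that $w^n$ is recurrent for all $n\ge n_0$. Let $z$ be a recurrent vector of least energy, and let $p=P_{C(z)}(z)$.

Let $n\ge n_0$ be such that $w^n=z$. Then $\overline w^{n+1}=p$ and $w^{n+1}$ is recurrent. Using in turn (2.3), the choice of $z$, and (3.2), we obtain

$$J(p)+\frac{1}{2\Delta}\|p-z\|^2\ \le\ J(z)\ \le\ J(w^{n+1})\ \le\ J(p)+\epsilon_{n+1}.$$

Thus $\|p-z\|^2\le2\Delta\epsilon_{n+1}$ for infinitely many $n$, and therefore $p=z$. By (2.1), $w^n=z$ then implies $w^{n+1}=z$ for $n\ge n_0$, so the sequence is eventually stationary. By Lemma 2.1 (iii), $z$ minimizes $J$ in $C(z)$. □

Let us compare the assumptions with those of [1]. The following remarks are not used in the proof.

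*Remark 3.2.* Theorem 3.1 contains [1, Theorem 3.2]. There it is assumed in addition that $\sum_n\epsilon_n<\infty$ and that membership in $C_n$ is characterized by level sets.

The range of the thresholds is left implicit when the scheme is defined in [1], but the proof there also uses the identity $T_t(z)=z$. For a discrete total variation, the other thresholds are a trivial case. If $t\notin[0,1)$, then $T_t$ returns $\mathbf 0$ or $\mathbf 1$, which are global minima and are fixed by the proximal step. From then on every iterate is one of these two minima. The sequence can fail to be stationary only if one switches between them forever, using both $t<0$ and $t\ge1$ infinitely often.

*Remark 3.3.* The assumption $\epsilon_n\to0$ cannot be dropped. Let $m=2$, $J(w)=|w_1-w_2|$, $C_n=Q$, $\Delta<\frac12$ and $w^0=(1,0)$. Then $P_Q(w^0)=(1-\Delta,\Delta)$ has energy $1-2\Delta$, and thresholding it at $\frac12$ gives back $w^0$. If $\epsilon_n=2\Delta$ for all $n$, the binary iterates may remain forever at $(1,0)$, which is not a minimum.

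If instead $\epsilon_1=\epsilon_2=2\Delta$ and $\epsilon_n=0$ for $n\ge3$, we may have $w^1=w^2\ne w^3$. Thus a repeated iterate does not by itself give periodicity. That step of [1] is immediate when the threshold is a fixed function of $\overline w^{n+1}$, but it needs a further argument otherwise.

## 4. Application to discrete multi-label problems with TV regularization.

Let $\Omega=\{1,\dots,N\}^2$, $\tilde\Omega=\Omega\times\{0,\dots,M\}$ and $W:\tilde\Omega\to[0,\infty)$. Sums over $x\sim y$ run over the unordered pairs of nearest neighbors in $\Omega$. On the set $\mathcal U_M$ of labelings $u:\Omega\to\{0,\dots,M\}$ we consider the energy

$$\mathcal R(u)=\sum_{x\sim y}|u_x-u_y|+\sum_{x\in\Omega}W(x,u_x).$$

We take $Q=[0,1]^{\tilde\Omega}$, with the convention $w_{x,M+1}=0$. The relaxed energy and the admissible set are

$$\mathcal E(w)=\sum_{k=0}^M\sum_{x\sim y}|w_{x,k}-w_{y,k}|+\sum_{(x,k)\in\tilde\Omega}W(x,k)\,|w_{x,k+1}-w_{x,k}|,$$

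$$\tilde{\mathcal A}=\{w\in Q:\ 1=w_{x,0}\ge w_{x,1}\ge\dots\ge w_{x,M}\ \ \forall x\in\Omega\}.$$

In [1] the energy also includes the indicator function of the monotonicity constraint, which vanishes on $\tilde{\mathcal A}$.

The functional $\mathcal E$ is convex. It satisfies (2.2) term by term, because $|a-b|=\int_0^1|\chi_{\{a>t\}}-\chi_{\{b>t\}}|\,dt$ for $a,b\in[0,1]$. The binary elements of $\tilde{\mathcal A}$ are the characteristic functions of the subgraphs $S(u)=\{(x,k)\in\tilde\Omega:k\le u_x\}$, $u\in\mathcal U_M$, and

$$\mathcal E(\chi_{S(u)})=\mathcal R(u). \tag{4.1}$$

Indeed, the columns of $\chi_{S(u)}$ over $x$ and $y$ differ at $|u_x-u_y|$ levels, and the column over $x$ has its only jump at $k=u_x$.

To define the bands, fix for each $u\in\mathcal U_M$ two labelings $u^-\le u\le u^+$. The usual choice is $u^-=\max(u-r,0)$, $u^+=\min(u+r,M)$, with an integer $r\ge1$. Let

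$$C(\chi_{S(u)})=\{w\in\tilde{\mathcal A}:\ \chi_{S(u^-)}\le w\le\chi_{S(u^+)}\}. \tag{4.2}$$

These are the sets denoted by $\tilde{\mathcal A}(L_n,M_n)$ in [1]. The next statement contains [1, Theorem 7.4], together with its meaning for the original problem.

**THEOREM 4.1.** *Consider the algorithm (3.1)–(3.2) with $J=\mathcal E$, $w^0\in C_0=\tilde{\mathcal A}$, the bands (4.2), and $\epsilon_n\to0$. There is $u\in\mathcal U_M$ such that $w^n=\overline w^{n+1}=\chi_{S(u)}$ for all large $n$. The function $\chi_{S(u)}$ minimizes $\mathcal E$ in its band, and*

$$\mathcal R(u)\le\mathcal R(v)\qquad\text{for all } v\in\mathcal U_M\text{ with } u^-\le v\le u^+ .$$

*Proof.* For $t\in[0,1)$, $T_t$ maps $\tilde{\mathcal A}$ into itself. By induction, each $w^n$, $n\ge1$, is the characteristic function of a subgraph, and its band (4.2) is a closed convex subset of $\tilde{\mathcal A}$ containing it. Hence Theorem 3.1 applies. If $u^-\le v\le u^+$, then $\chi_{S(v)}\in C(\chi_{S(u)})$, and the last assertion follows from (4.1). □

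### 4.1. The penalized formulation.

Let us finally check that the same proof covers the variant in [1, Section 7.1]. There the monotonicity constraint is replaced by a penalty, so that $J$ is

$$\mathcal E_\lambda(w)=\mathcal E(w)+\lambda\sum_{(x,k)\in\tilde\Omega}\max(w_{x,k+1}-w_{x,k},0),\qquad\lambda>0 .$$

This functional is again convex and satisfies (2.2) term by term. One takes $C_0=\{w\in Q:w_{x,0}=1\ \forall x\in\Omega\}$ and $C(z)=\{w\in Q:\chi_{S(a)}\le w\le\chi_{S(b)}\}$, where $a,b\in\mathcal U_M$ are determined by $z$ and are such that $z\in C(z)$. After a thresholding which satisfies (3.2), only the nearest-neighbor connected component containing $\Omega\times\{0\}$ is kept.

This last operation leaves each term of $\mathcal E_\lambda$ unchanged or makes it zero, so (3.2) is preserved. It also fixes every $w^n$, $n\ge1$. Thus, if $\epsilon_n\to0$, the proof of Theorem 3.1 applies without change, and the iterates stop at a binary $z$ which minimizes $\mathcal E_\lambda$ in $C(z)$.

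If $\lambda>4M$, the argument of [1, Lemma 7.7] shows that $z\in\tilde{\mathcal A}$. Otherwise some column of $z$ has a run of zeros between two ones. Filling this run keeps us in $C(z)$, increases the horizontal terms by at most $4M$, and decreases the vertical ones by at least $\lambda$, which contradicts minimality. Therefore $z$ is the characteristic function of a subgraph, and it minimizes $\mathcal E$ in $C(z)\cap\tilde{\mathcal A}$.

## REFERENCES

[1] A. Baeza, V. Caselles, P. Gargallo, and N. Papadakis, *A narrow band method for the convex formulation of discrete multilabel problems*, Multiscale Modeling and Simulation, 8(2010), pp. 2048–2078.

[2] A. Chambolle and J. Darbon, *On total variation minimization and surface evolution using parametric maximum flows*, International Journal of Computer Vision, 84(2009), pp. 288–307.

[3] M. El Halabi, G. Orfanides, and T. Hoheisel, *Difference of submodular minimization via DC programming*, In International Conference on Machine Learning (ICML), 2023, arXiv:2305.11046.

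[4] H. Ishikawa, *Exact optimization for Markov random fields with convex priors*, IEEE Transactions on Pattern Analysis and Machine Intelligence, 25(2003), pp. 1333–1336.

[5] T. Pock, T. Schoenemann, G. Graber, H. Bischof, and D. Cremers, *A convex formulation of continuous multi-label problems*, In European Conference on Computer Vision (ECCV), 2008.

[6] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM Journal on Control and Optimization, 14(1976), pp. 877–898.

[7] F. Stangl, M. Souiai, and D. Cremers, *Performance evaluation of narrow band methods for variational stereo reconstruction*, In German Conference on Pattern Recognition (GCPR), Lecture Notes in Computer Science 8142, 2013, pp. 194–204.

[8] Y. van Gennip, N. Guillen, B. Osting, and A. L. Bertozzi, *Mean curvature, threshold dynamics, and phase field theory on finite graphs*, Milan Journal of Mathematics, 82(2014), pp. 3–65, arXiv:1307.0045.
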